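\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\kl}{kl}
\newcommand{\pitem}[2]{\par\smallskip\noindent\textup{\textbf{(P#1) #2}}\ }
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Safe Interactive Planning with Several Conformal Radii:\\ Optimal Episode Complexity and Two Gain Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that plans against a conformal prediction tube changes the behavior that the tube is meant to cover. Mirzaeedodangeh, Shekhtman, Matni, and Lindemann resolve this circularity for a tube with one radius. Their episodic updates preserve coverage, and they prove convergence when a closed-loop gain $\kappa$ is below $1/3$. We ask what happens when the tube has $m$ radii, for instance one per agent or per time step. We show that an $\eps$-calibrated tube can be reached safely at every gain, and we determine how many episodes this takes. For $\kappa<1$ the number is of order $\log(1/\eps)$, and for $\kappa=1$ it is of order $1/\eps$, in both cases independently of $m$. For every fixed $\kappa>1$ it is of order $\eps^{-m}$. The upper and lower bounds hold uniformly across the transition. For $\kappa\ge1$ they also give the total number of rollouts up to a logarithm. A second threshold governs performance: for $m\ge2$, calibration by tubes that only shrink is possible at all accuracies if and only if $\kappa\le1/2$. Finally, causal planners need only $O(m(1+\kappa)/\eps)$ episodes, while a single anticipating coordinate can restore the exponential cost.
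\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns observed trajectories of uncontrollable agents into a tube that a planner can avoid. When these agents react to the plan, the tube determines the distribution on which it should have been calibrated. Calibration then has to proceed by deploying a sequence of policies, each of which must already be safe. In this paper, we determine how long that sequence must be.

\textbf{Safe planning with one radius.} The framework of \cite{MSML} alternates between recalibration and policy updates. It uses adversarially robust CP \cite{Gendler} to carry coverage from one policy to the next. Its tube has a single radius, and the effect of this radius on the environment is bounded by a gain $\kappa$. The design goals are safety in every episode, improving cost, and convergence of the radius to the quantile that it induces.

\textbf{Several radii change the problem.} Without interaction, it is standard to give each time step its own radius \cite{Lindemann}. A common radius makes every prediction as uncertain as the worst one. For example, the quadcopter study in \cite{MSML} computes five quantiles, one per agent, and keeps only their maximum. If we keep all five, then shrinking one radius may invalidate another. The safe radii form an unknown subset of $\R^m$, and it is not clear that this set even connects the initial tube to a calibrated one.

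We show that it always does. The following table gives the worst-case cost of the journey for fixed $m\ge2$ and $\kappa$, as the accuracy $\eps$ tends to zero.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\kappa\le\frac12$ & $\frac12<\kappa<1$ & $\kappa=1$ & $\kappa>1$\\
\midrule
Optimal number of episodes & $\Theta(\log\frac1\eps)$ & $\Theta(\log\frac1\eps)$ & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-m})$\\
Shrinking tubes suffice & yes & no & no & no\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Relation to fixed-point computation.} A calibrated tube is an approximate fixed point of a Lipschitz map. If arbitrary points may be queried, the deterministic complexity for fixed $m\ge2$ and $\kappa>1$ is $\Theta(\eps^{-(m-1)})$ \cite{HPV,ChenDeng}. Safety thus adds exactly one to the exponent. Our lower bound borrows from \cite{HPV} the idea of a long corridor that ends at a fixed point. There the corridor is hidden. Ours is explicit, and the cost comes from certifying each step along it. Near gain one we use Halpern's anchoring \cite{Halpern,SabachShtern}, which has been extended, without safety constraints, to slightly expansive maps \cite{Diak} and to noisy evaluations \cite{Lee}. Lipschitz envelopes go back to McShane \cite{McShane}. They certify safe sets in \cite{Sui}, and our correction of empirical quantiles is akin to the Lipschitz filters of \cite{JhaR}.

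\textbf{Positioning relative to work on interactive CP.} The convergence analyses in \cite{MSML} and its sequel \cite{MSML2} concern a scalar margin, as does performative risk control \cite{PRC}. Conformal policy control \cite{CPC} calibrates a scalar bound on a likelihood ratio. Closest to our setting are Cherenson and Panagou \cite{CherensonPanagou}, who update a vector of margins, one per robot class. They guarantee coverage after each update and return to the initial margins when no update can be certified. Mahrous and Di Pietro \cite{MDP} find a threshold at total-variation sensitivity one for coverage at an exact performative equilibrium, without requiring intermediate deployments to be safe. We provide (i) a procedure that is guaranteed to calibrate a vector of radii safely at every gain, (ii) matching lower bounds for all procedures, and (iii) the exact gain up to which the tubes can be nested. We know of no earlier result of these types for several radii.

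\section{Problem Formulation}

As in \cite{MSML}, an ego agent and its environment evolve according to
\[
x_{t+1}=f_X(x_t,u_t),\qquad y_{t+1}=f_Y(y_t,x_t,u_t,\nu_t),\qquad t=0,\dots,T-1,
\]
where $f_Y$ and the law of the noise sequence $\nu$ are unknown. A trajectory is safe if $H(x_{0:T},y_{0:T})\le0$. We fix a prediction $\hat y_{0:T}$ and $m$ nonnegative scores $s_1,\dots,s_m$. A vector $r$ of radii defines the tube
\[
\mathcal C_r:=\{y_{0:T}:\ s_i(\hat y_{0:T},y_{0:T})\le r_i\text{ for all }i\}
\]
and the planning problem
\[
\mathbf P[r]:\qquad\min_{u_{0:T-1}}J(x_{0:T},u_{0:T-1})\quad\text{s.t.}\quad x_{t+1}=f_X(x_t,u_t),\quad H(x_{0:T},\zeta)\le0\ \ \forall\zeta\in\mathcal C_r.
\]
We identify a tube with its vector of radii and scale the largest admissible radius to one. We assume that $\mathbf P[r]$ has a solution $\pi^\star(r)$ for every $r\in[0,1]^m$. Let $S_i(r,\nu)$ be the $i$th score of the rollout of $\pi^\star(r)$ under the noise $\nu$, and let $Q_{i,p}(r)$ be its $p$-quantile. For a failure probability $\alpha\in(0,\frac12]$, define the \emph{quantile map} $F$ by
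\[
F_i(r):=Q_{i,1-\alpha/m}(r).
\]
Throughout, $\norm\cdot$ is the maximum norm and $\one$ is the all-ones vector. Inequalities, minima, and maxima of vectors are coordinatewise. On vectors, subscripts denote coordinates and superscripts denote episodes.

\begin{assumption}\label{a:gain}
We know a gain $\kappa>0$ such that $|S_i(r,\nu)-S_i(r',\nu)|\le\kappa\norm{r-r'}$ for all $i,r,r',\nu$.
\end{assumption}

\begin{assumption}\label{a:top}
The largest radius is adequate under every policy, that is, $F(r)\le\one$ for all $r\in[0,1]^m$.
\end{assumption}

For $1$-Lipschitz scores, the sensitivity analysis of \cite{MSML} gives Assumption~\ref{a:gain} with $\kappa=\beta_TL_U$. Here $\beta_T$ is the sensitivity of the environment to the policy and $L_U$ is that of the policy to the radii. Assumption~\ref{a:top} is the initialization recommended there. Under these assumptions, every $Q_{i,p}$ is $\kappa$-Lipschitz and $F$ maps $[0,1]^m$ to itself.

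The next assumption is not needed for safety or termination. It only converts accuracy in probability into accuracy in radius, and it holds if the score densities are at least $f_\star$ between the quantiles involved.

\begin{assumption}\label{a:dens}
We know $f_\star>0$ such that $Q_{i,1-\alpha/m+t}(r)\le F_i(r)+t/f_\star$ for all $i$, $r$, and $0\le t\le\alpha/(2m)$.
\end{assumption}

\textbf{Running Example.} A car passes between two pedestrians, and $s_i$ is the largest prediction error for pedestrian $i$. Reducing $r_2$ lets the car move toward the second pedestrian. The first pedestrian may then step into the space that has opened, so that $F_1$ grows although $r_1$ is unchanged.

\subsection{Episodic Calibration and Design Goals}

We call a tube $r$ \emph{valid} if $F(r)\le r$. By a union bound, the policy of a valid tube satisfies the chance constraint $\PP\{H(x_{0:T},y_{0:T})\le0\}\ge1-\alpha$ under the distribution that it induces. We call $r$ \emph{$\eps$-calibrated} if
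\[
F(r)\le r\le F(r)+\eps\one.
\]
This is the vector form of the fixed point sought in \cite{MSML}. If $\kappa<1$, such a tube is within $\eps/(1-\kappa)$ of the unique fixed point of $F$.

In episode $j=0,1,\dots$, a \emph{procedure} chooses a tube in $[0,1]^m$ and a number $n_j\ge1$, and it observes $n_j$ independent rollouts of the tube's policy. Its choices, including when to stop, may be randomized and may depend on all earlier rollouts. Fix $\eps,\delta\in(0,\frac14]$. A procedure is \emph{correct} if, on every system satisfying Assumptions~\ref{a:gain}--\ref{a:dens}, the following hold together with probability at least $1-\delta$:
\begin{align*}
&\textbf{Safety:}&&\text{every deployed tube is valid;}\\
&\textbf{Calibration:}&&\text{the procedure stops, and its last tube is $\eps$-calibrated.}
\end{align*}
A procedure is \emph{nested} if no deployed radius ever increases. The feasible sets of the planner then grow, so the optimal cost never increases, whatever $J$ is. This is the mechanism behind the performance guarantees in \cite{MSML}.

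\section{An Iterative Planning Framework for Several Radii}

\subsection{Conformal Quantiles That Are Consistent Across Episodes}

Our procedures may propose radii above one. They then deploy $\min\{r,\one\}$, and we extend $F$ and $Q_{i,p}$ to $\R^m_{\ge0}$ in the same way. This preserves the Lipschitz constants.

Suppose that there are at most $N$ episodes with $n$ rollouts each, where
\begin{equation}\label{eq:tau}
\tau:=\sqrt{\frac{\ln(2mN/\delta)}{2n}}<\frac{\alpha}{2m},\qquad\text{and set}\qquad F_i^+(r):=\min\{1,Q_{i,1-\alpha/m+2\tau}(r)\}.
\end{equation}
Let $\hat q^j_i$ be the empirical $(1-\alpha/m+\tau)$-quantile of score $i$ in episode $j$, truncated at one. We correct $\hat q^j$ so that it never contradicts Assumption~\ref{a:gain}. Starting from $L^{-1}\equiv0$ and $U^{-1}\equiv\one$, let $q^j$ be the coordinatewise projection of $\hat q^j$ onto the box $[L^{j-1}(r^j),U^{j-1}(r^j)]$, and put
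\[
L^j(r):=\max\Big\{0,\max_{l\le j}\big(q^l-\kappa\norm{r-r^l}\one\big)\Big\},\qquad
U^j(r):=\min\Big\{\one,\min_{l\le j}\big(q^l+\kappa\norm{r-r^l}\one\big)\Big\}.
\]
We call $r^j$ \emph{certified} if $r^j\ge U^{j-1}(r^j)$. This holds if $r^j\ge\one$, and also if
\begin{equation}\label{eq:transfer}
r^j\ge q^l+\kappa\norm{r^j-r^l}\one\qquad\text{for some }l<j,
\end{equation}
which is the vector form of the transfer inequality in \cite{MSML}. The next lemma is proven in Appendix~\ref{app:consistent}.

\begin{lemma}[Consistent Quantiles]\label{lem:consistent}
Let Assumptions~\ref{a:gain} and~\ref{a:top} hold.
\pitem1{Consistency.} For any data, the boxes above are nonempty and $U^j$ is a $\kappa$-Lipschitz map into $[0,1]^m$ with $U^j(r^l)=q^l$ for all $l\le j$. If $r^j$ is certified, then $q^j\le r^j$.
\pitem2{Accuracy.} With probability at least $1-\delta$, we have $F(r^j)\le q^j\le F^+(r^j)$ in all episodes.
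\end{lemma}

By (P1), every finite run looks like a run with exact evaluations of some $\kappa$-Lipschitz map. Sampling errors therefore do not accumulate, and a deterministic task remains: use only certified tubes, and reach a \emph{residual} $\norm{r^j-q^j}\le\eps$.

\subsection{The Iterative Planning Algorithm}\label{sec:alg}

We use three solvers. Each one stops as soon as the residual meets its tolerance.

\textbf{Approach 1: The Explicit Solver ($\kappa<1$).} From a certified tube, set
\begin{equation}\label{eq:explicit}
r^{j+1}:=q^j+\frac{\kappa}{1+\kappa}\norm{r^j-q^j}\,\one.
\end{equation}
For $m=1$ this is the shrinkage rule of \cite{MSML}. For $m\ge2$ it may enlarge some radii.

\textbf{Approach 2: The Implicit Solver (any $\kappa$).} Choose $r^j\in[0,1]^m$ with
\begin{equation}\label{eq:implicit}
r^j=U^{j-1}(r^j).
\end{equation}
Brouwer's theorem provides a solution, and we take the lexicographically smallest. Solving \eqref{eq:implicit} requires no rollouts.

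\textbf{Approach 3: The Anchored Solver ($\kappa\le5/4$).} This solver gives the sharp bound near gain one. It has a parameter $h\in(0,\frac12]$. A \emph{state} $(r,\beta,a)$ consists of a previously deployed tube $r$ with corrected quantile $q$, a weight $\beta\in(0,1]$ with $\beta\ge2(\kappa-1)$, and an anchor $a\in[0,2]^m$. A step deploys
\[
r^+:=(1-\beta)q+\beta a
\]
and passes to a state $(r^+,\beta',a')$ by one of two rules:
\[
\text{\emph{cooling}: }\ a'=a,\ \ 0\le\frac1{\beta'}-\frac1\beta\le\frac h6;\qquad\quad
\text{\emph{moving}: }\ \beta'=\beta,\ \ \norm{a'-a}\le\frac{h\beta}2.
\]
The solver first deploys $r^0=2\cdot\one$ and starts from the state $(r^0,1,2\cdot\one)$.

If $\kappa\le1+\eps/6$, it takes $h=\frac12$ and cools at full speed to $\beta=\eps/3$. Otherwise, it sets $\bar\beta:=2(\kappa-1)$ and $1/h:=\lceil51\bar\beta/\eps\rceil$, cools at full speed to $\beta=\bar\beta$, and then searches the grid $h\mathbb Z^m\cap[0,2]^m$ of anchors. Two grid points are neighbors if their distance is $h$. Each visited grid point stores the state in which it was reached, beginning with $2\cdot\one$. It is \emph{open} if that state satisfies $a-q\ge12h\one$. While an open point has an unvisited neighbor, the solver resumes from the stored state and moves the anchor straight to that neighbor in $\lceil2/\bar\beta\rceil$ equal steps.

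\textbf{The combined algorithm.} For $\kappa<1$, run the anchored solver with tolerance $\max\{\eps,1-\kappa\}$ and continue with the explicit solver. For $1\le\kappa\le5/4$, run the anchored solver. For $\kappa>5/4$, run the implicit solver.

\subsection{Main Guarantees: Safety, Episode Complexity, and Performance}

Let $\gamma:=2\kappa/(1+\kappa)$. For $c>0$, define
\[
\cN_c(\eps):=\begin{cases}
1+\dfrac{\ln\big(1+(1-\kappa)/\eps\big)}{\ln(1/\gamma)}&\text{if }\kappa<1,\\[3mm]
\dfrac\kappa\eps\,\max\Big\{1,\ \dfrac{c\,(\kappa-1)}\eps\Big\}^{m-1}&\text{if }\kappa\ge1.
\end{cases}
\]
Below, $c$ and $C$ are positive absolute constants. We prove the upper bound in Appendix~\ref{app:upper}.

\begin{theorem}[Safe Calibration at Every Gain]\label{thm:upper}
Let Assumptions~\ref{a:gain} and~\ref{a:top} hold.
\pitem1{Termination.} For any data, the combined algorithm deploys only certified tubes and reaches residual at most $\eps$ within $N:=\lceil C\,\cN_C(\eps)\rceil$ episodes.
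\pitem2{Distribution-free safety.} Let $n$ satisfy \eqref{eq:tau}. With probability at least $1-\delta$, all deployed tubes are valid and the last one satisfies $F(r)\le r\le F^+(r)+\eps\one$.
\pitem3{Correctness.} The algorithm is correct when run with tolerance $\eps/2$, the corresponding $N$, and
\[
n=\big\lceil8\ln(2mN/\delta)/\min\{f_\star\eps,\alpha/m\}^2\big\rceil.
\]
\end{theorem}

Since $\cN_C(\eps/2)\le2\cN_{2C}(\eps)$, halving the tolerance only changes $C$. The next theorem shows that no other part of the episode bound can be improved. Let $\Phi$ be the standard normal distribution function and put $\sigma_\star:=\Phi'(\Phi^{-1}(1-\frac{\alpha}{2m}))/f_\star$. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Fix $m\ge1$, $\kappa>0$, and a correct procedure.
\pitem1{Episodes.} On some noise-free system with a convex planner, its expected number of episodes is at least $c\,\cN_c(\eps)$.
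\pitem2{Rollouts.} If $\kappa\ge1$, then on some system with a convex planner its expected total number of rollouts is at least $c\,\cN_c(\eps)\,\sigma_\star^2\,\eps^{-2}\ln(1/\delta)$.
\end{theorem}

The dependence on $m$ thus begins when $\kappa-1$ exceeds a constant multiple of $\eps$. With all other parameters fixed, the optimal number of rollouts is of order $\eps^{-3}$ at $\kappa=1$ and $\eps^{-m-2}$ for $\kappa>1$, up to one factor $\ln(1/\eps)$.

We turn to performance. The following result is proven in Appendix~\ref{app:nested}.

\begin{theorem}[Threshold for Nested Tubes]\label{thm:nested}
Let $m\ge2$.
\pitem1{Low gain.} If $\kappa\le\frac12$, then for every $\eps$ there is a correct nested procedure. It uses $O(1/\eps)$ episodes at $\kappa=\frac12$ and $O(\ln(1/\eps))$ episodes for fixed $\kappa<\frac12$.
\pitem2{High gain.} Let $\kappa>\frac12$ and $k:=\min\{\kappa,\frac34\}$. If $\eps\le(2k-1)/(6k)$, then no nested procedure is correct.
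\end{theorem}

\section{Case Studies}

We examine two cases analytically. They show that the cost above gain one depends on how the radii influence each other.

\subsection{Causal Safety Filters}

Consider a stepwise safety filter, like that in the quadcopter study of \cite{MSML}, with one radius per time step. The input $u_t$ uses radii up to time $t+1$ and first affects $y_{t+1}$. Hence no score depends on a later radius.

\begin{corollary}[Causal Planners]\label{cor:causal}
Let Assumptions~\ref{a:gain} and~\ref{a:top} hold, and let each $S_i(r,\nu)$ depend on $r$ only through $r_1,\dots,r_i$. Then the guarantee in Theorem~\ref{thm:upper}(P2) can be achieved with $N=m\lceil(1+\kappa)/\eps\rceil$ episodes.
\end{corollary}

The proof is at the end of Appendix~\ref{app:upper}.

\subsection{One Anticipating Coordinate}\label{sec:maze}

Every $\kappa$-Lipschitz map $F:[0,1]^m\to[0,1]^m$ is the quantile map of a simple system. Let $\Pi$ be the projection onto $[0,1]^m$. Let $\nu$ have independent Gaussian coordinates with variance one and $(1-\alpha/m)$-quantile zero. Define the system $\Sigma_\sigma(F)$ by $T=1$, $x_0=y_0=0$, $\hat y=0$, and
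\[
x_1=u_0\in[0,1]^m,\quad y_1=\Pi\big(F(u_0)+\sigma\nu\big),\quad s_i=|y_{1,i}|,\quad H=\max_i(y_{1,i}-x_{1,i}),\quad J=\norm{u_0}_2^2.
\]
The planner is a convex quadratic program with solution $\pi^\star(r)=r$, and the quantile map is $F$. Assumptions~\ref{a:gain} and~\ref{a:top} hold. So does Assumption~\ref{a:dens} for $0\le\sigma\le\sigma_\star$, since $(\Phi^{-1})'$ increases on $[\frac12,1)$. When $\sigma=0$, an invalid tube gives $H>0$ with certainty. The episode lower bound therefore does not come from splitting $\alpha$ among the scores.

We now define the hard map. Let $m\ge2$ and $\kappa-1\ge260\eps$, and set
\[
\ell:=\Big\lfloor\frac{\kappa-1}{65\eps}\Big\rfloor\ge4,\qquad M:=4\ell,\qquad \xi_i:=M\max\{2r_i-1,0\}\in[0,M].
\]
Let $\phi:[0,M]\to[-2,2]$ interpolate linearly between the values
\[
\phi(0)=-2,\qquad\phi(4l+1)=-1,\quad\phi(4l+3)=1\quad(0\le l<\ell),\qquad\phi(M)=2.
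\]
With $\chi(t):=\min\{2,\max\{3-t,0\}\}$, define the following functions of $r$:
\begin{gather}
b_k:=\chi\big(M-\min_{i\le k}\xi_i\big)-\chi\big(\max_{i\le k}\xi_i\big),\qquad
w_k:=\phi(\xi_k)-b_{k-1}\ \ (2\le k\le m),\qquad w_1:=-\max_{k\ge2}w_k,\notag\\
F(r):=\Pi\big(r-2\eps\one-4\eps w\big).\label{eq:maze}
\end{gather}
The valid tubes of this map form a thin corridor around $\{w=0\}$. Along the corridor, $r_1$ sweeps down and up while $(\xi_2,\dots,\xi_m)$ runs through the zeros of $\phi$, one coordinate at a time. Appendix~\ref{app:lower} shows that at least $\ell^{m-1}/2$ downward sweeps must each be traversed in steps of order $\eps/\kappa$. For $k\ge2$, the function $F_k$ depends only on $r_1,\dots,r_k$. Only the first coordinate violates the hypothesis of Corollary~\ref{cor:causal}.

\subsection{Discussion}

Up to gain one, additional radii cost only a constant factor in episodes. Above gain one, their cost is exponential in the worst case. This obstruction is not specific to fixed points. For the map \eqref{eq:maze}, the same proof applies to a procedure that is safe on all systems and only has to reach $r_1\le\frac12$, although $r=0$ is valid.

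Our results have limits. They assume a known gain and a single confidence level for the whole run, and they count deployments but not computation. Above gain one, the upper and lower bounds have different absolute constants in the base of the exponential. A calibrated tube need not minimize the cost among valid tubes. Theorem~\ref{thm:nested} concerns nesting, and a particular cost might still decrease along tubes that are not nested.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:consistent}}\label{app:consistent}

\step{Part (P1).} Suppose that $q^l\in[0,1]^m$ and $\norm{q^k-q^l}\le\kappa\norm{r^k-r^l}$ for all $k,l<j$. The triangle inequality gives
\[
q^k_i-\kappa\norm{r^j-r^k}\le q^l_i+\kappa\norm{r^j-r^l}.
\]
The left side is at most one and the right side is nonnegative, so $L^{j-1}(r^j)\le U^{j-1}(r^j)$. Every point $q^j$ of this box lies in $[0,1]^m$ and satisfies $\norm{q^j-q^l}\le\kappa\norm{r^j-r^l}$ for $l<j$. This completes the induction and implies $U^j(r^l)=q^l$. Each coordinate of $U^j$ is a minimum of $\kappa$-Lipschitz functions. For a certified tube, $q^j\le U^{j-1}(r^j)\le r^j$.

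\step{Part (P2).} An empirical distribution function of $n$ independent samples is uniformly within $\tau$ of the true one, except with probability at most $2e^{-2n\tau^2}=\delta/(mN)$ \cite{Massart}. Apply this to each score and episode, conditionally on the past. With probability at least $1-\delta$, we obtain $F(r^j)\le\hat q^j\le F^+(r^j)$ for all $j$.

On this event, suppose that the claim holds before episode $j$. Since $F$ and $F^+$ are $\kappa$-Lipschitz with values in $[0,1]^m$, we have $F\le U^{j-1}$ and $L^{j-1}\le F^+$. Hence
\[
F(r^j)\le\min\{\hat q^j,U^{j-1}(r^j)\}\le q^j\le\max\{\hat q^j,L^{j-1}(r^j)\}\le F^+(r^j),
\]
which completes the induction.\qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:causal}}\label{app:upper}

\step{Step 1: The explicit solver.} Let $r^j$ be certified with residual $e$, so that $0\le r^j-q^j\le e\one$. By \eqref{eq:explicit}, every coordinate of $r^{j+1}-r^j$ lies in $[-\frac{e}{1+\kappa},\frac{\kappa e}{1+\kappa}]$. As $\kappa<1$, we get $\norm{r^{j+1}-r^j}\le e/(1+\kappa)$. Thus $r^{j+1}$ is certified by \eqref{eq:transfer}, and
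\[
\norm{r^{j+1}-q^{j+1}}\le\norm{r^{j+1}-q^j}+\kappa\norm{r^{j+1}-r^j}\le\gamma e.
\]

\step{Step 2: The implicit solver.} Its tubes are certified by definition. If it does not stop in episode $l$, then $q^l_i<r^l_i-\eps$ for some $i$. For every $j>l$, equation \eqref{eq:implicit} then gives
\[
r^l_i-\norm{r^j-r^l}\le r^j_i\le q^l_i+\kappa\norm{r^j-r^l}<r^l_i-\eps+\kappa\norm{r^j-r^l}.
\]
So any two deployed tubes are more than $\eps/(1+\kappa)$ apart. Dividing $[0,1]^m$ into cubes of at most this side length shows that the solver stops within $\lceil(1+\kappa)/\eps\rceil^m$ episodes.

\step{Step 3: An invariant of the anchored solver.} We claim that every state satisfies
\begin{equation}\label{eq:track}
\norm{r^+-r}\le h\beta.
\end{equation}
Initially $r^+=r$. Let $q^+$ be the corrected quantile at $r^+$, and let $r^{++}$ be the proposal of the next state. Then
\[
r^{++}-r^+=(1-\beta')(q^+-q)+(\beta-\beta')(q-a)+\beta'(a'-a).
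\]
Since $\kappa\le1+\beta'/2$, we have $(1-\beta')\kappa\le1-\beta'/2$. Using $\norm{q-a}\le2$ and $h\le1$, we obtain
\begin{align*}
\norm{r^{++}-r^+}&\le(1-\beta'/2)h\beta+2(\beta-\beta')+\beta'\norm{a'-a}\\
&\le h\beta'-\tfrac12h\beta\beta'+3(\beta-\beta')+\beta'\norm{a'-a}.
\end{align*}
Under either rule, the last two terms sum to at most $\frac12h\beta\beta'$. This proves \eqref{eq:track}. Since $r^+-q=\beta(a-q)$ and $\kappa\le2$, it follows from \eqref{eq:transfer} and \eqref{eq:track} that
\begin{equation}\label{eq:anchor}
r^+\text{ is certified if }a-q\ge2h\one,\qquad\text{and}\qquad\norm{r-q}\le\beta(\norm{a-q}+h).
\end{equation}
All cooling steps are certified, because there $a-q\ge\one$.

Suppose that $\kappa\le1+\eps/6$. Once $\beta=\eps/3$, the residual is at most $\frac52\beta<\eps$. This takes at most $1+\lceil12(3/\eps-1)\rceil\le36/\eps$ episodes, and the argument holds for any tolerance in $(0,1]$.

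\step{Step 4: The grid search is certified.} Now let $1+\eps/6<\kappa\le5/4$, and write $\beta=\bar\beta\in(\eps/3,\frac12]$. Then $17\le1/h\le54\beta/\eps$. Cooling takes at most $2+6/(h\beta)$ episodes. There are at most $(2/h+1)^m\le(111\beta/\eps)^m$ grid points, and each costs at most $3/\beta$ episodes. For any data, the solver therefore ends within
\begin{equation}\label{eq:count}
2+\frac{324}\eps+\frac{333}\eps\Big(\frac{222(\kappa-1)}\eps\Big)^{m-1}
\end{equation}
episodes. Fix a complete run and let $U$ be its final upper envelope. By Lemma~\ref{lem:consistent}(P1), every state of the run has $q=U(r)$.

The map $r\mapsto(1-\beta)U(r)+\beta a$ is a contraction with factor $1-\beta/2$. Its fixed point $R(a)$ is therefore $2$-Lipschitz in $a$. By \eqref{eq:track}, every state of weight $\beta$ satisfies $\norm{r-R(a)}\le2h$. Hence $G(a):=a-U(R(a))$ is $4$-Lipschitz, and these states satisfy
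\begin{equation}\label{eq:G}
\norm{a-q-G(a)}\le3h.
\end{equation}
At an open grid point, $G\ge9h\one$. Within distance $h$ of it, $G\ge5h\one$ and so $a-q\ge2h\one$. By \eqref{eq:anchor}, all moving steps are certified.

\step{Step 5: The grid search meets the tolerance.} We use Browder's theorem \cite{Browder}: if $X$ is a cube, $I$ is a compact interval, and $f:I\times X\to X$ is continuous, then $\{(\lambda,a):f(\lambda,a)=a\}$ has a connected subset that projects onto $I$. Take
\[
X=[0,2]^m,\qquad I=[17h,2],\qquad f(\lambda,a)=\min\{2\cdot\one,\ U(R(a))+\lambda\one\},
\]
and let $\Gamma$ be the projection of that subset to $X$. At a fixed point, $G_i(a)=\min\{2-U_i(R(a)),\lambda\}$. Since $2-U_i\ge1\ge17h$, we have $G\ge17h\one$ on $\Gamma$. The value $\lambda=2$ shows that $2\cdot\one\in\Gamma$. The value $\lambda=17h$ gives a point $a^\circ\in\Gamma$ with $G(a^\circ)=17h\one$.

Let $Z$ be the set of grid points whose closed ball of radius $h/2$ meets $\Gamma$. These finitely many balls cover the connected set $\Gamma$, and two of them intersect only if their centers are neighbors. Thus $Z$ is connected in the grid, and it contains $2\cdot\one$. On $Z$ we have $G\ge15h\one$, so every visited point of $Z$ is open by \eqref{eq:G}.

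If the solver had ended without meeting the tolerance, it would have visited all of $Z$. In particular, it would have visited a point within $h/2$ of $a^\circ$, where $\norm G\le19h$. By \eqref{eq:anchor} and \eqref{eq:G}, the tube stored there has residual at most $23h\beta<\eps$. This is a contradiction.

\step{Step 6: Conclusion.} For $1\le\kappa\le5/4$, part (P1) follows from Steps 3--5 and \eqref{eq:count}. For $\kappa>5/4$, we have $1+\kappa\le\min\{2\kappa,9(\kappa-1)\}$, so Step 2 gives at most $\frac{4\kappa}\eps(18(\kappa-1)/\eps)^{m-1}$ episodes. For $\kappa<1$, put $\eps':=\max\{\eps,1-\kappa\}$. Steps 1 and 3 give at most
\[
\frac{36}{\eps'}+\Big\lceil\frac{\ln(\eps'/\eps)}{\ln(1/\gamma)}\Big\rceil\le\frac{36}{\eps'}+\cN_C(\eps)
\]
episodes. Moreover, $1/\eps'\le2\cN_C(\eps)$. This is immediate for $\kappa\le\frac12$. For $\kappa>\frac12$, it follows from $\ln(1/\gamma)\le1-\kappa$ and $\ln(1+t)\ge\frac12\min\{1,t\}$. This proves (P1).

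On the event in Lemma~\ref{lem:consistent}(P2), certified tubes satisfy $F(r^j)\le q^j\le r^j$. The last one also satisfies $r^j\le F^+(r^j)+\eps\one$. Since $F\le\one$, the deployed tubes $\min\{r^j,\one\}$ are valid, and the last one inherits the upper bound. This proves (P2). The choice of $n$ in (P3) gives $2\tau\le\frac12\min\{f_\star\eps,\alpha/m\}$. Assumption~\ref{a:dens} then yields $F^+\le F+\frac\eps2\one$, which proves (P3).\qed

\step{Proof of Corollary~\ref{cor:causal}.} For $i=1,\dots,m$, run the one-dimensional implicit solver on coordinate $i$ with fresh envelopes. Keep earlier radii at their final values and later radii at one. The quantiles of earlier coordinates no longer change, and later coordinates are valid by Assumption~\ref{a:top}. Step 2 bounds each stage by $\lceil(1+\kappa)/\eps\rceil$ episodes. On the event in the proof of Lemma~\ref{lem:consistent}(P2), stage $i$ keeps $F_i\le r_i$ and ends with $r_i\le F_i^++\eps$.\qed

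\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\step{Step 1: Gates.} Let $F$ be a $\kappa$-Lipschitz self-map of $[0,1]^m$. A \emph{gate} is a partition of its valid tubes into Borel sets $A\ne\emptyset$, $W$, and $B$, such that $B$ contains all $\eps$-calibrated tubes and
\begin{equation}\label{eq:gate}
r_1<1\quad\text{and}\quad r_1<E_A(r):=\inf_{r'\in A}\big(F_1(r')+\kappa\norm{r-r'}\big)\qquad\text{for all }r\in B.
\end{equation}
We call $W$ its \emph{window}. Condition \eqref{eq:gate} says that observations in $A$ cannot certify any tube in $B$.

\begin{lemma}[Cost of a Gate]\label{lem:gate}
Consider a gate, a number $\Delta>\sup_{r\in B}(r_1-F_1(r))$, and a correct procedure run on $\Sigma_\sigma(F)$ with $0\le\sigma\le\sigma_\star$. The procedure deploys a tube in $W$ with probability at least $1-2\delta$. Its expected number of rollouts in $W$ is at least $\sigma^2\ln(1/\delta)/(2\Delta^2)$.
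\end{lemma}

\begin{proof}
Let $F'$ agree with $F$ except for $F'_1:=\min\{1,F_1+\Delta,E_A\}$. We have $E_A\ge F_1$, with equality on $A$. So $F'$ is a $\kappa$-Lipschitz self-map that equals $F$ on $A$, and $0\le F_1'-F_1\le\Delta$. Every tube in $B$ is invalid for $F'$. Let $\PP$ and $\PP'$ be the laws of the run on $\Sigma_\sigma(F)$ and $\Sigma_\sigma(F')$.

Let $\mathcal E$ be the event that some tube outside $A\cup W$ is chosen and that the first such tube lies in $B$. Correctness gives $\PP(\mathcal E)\ge1-\delta$ and $\PP'(\mathcal E)\le\delta$. The two laws agree up to and including the choice of the first tube outside $A$. Thus $\mathcal E$ occurs without an earlier visit to $W$ with $\PP$-probability at most $\delta$. This proves the first claim.

For the second claim, let $\sigma>0$. We use the change-of-measure argument of \cite{KCG}. Cut the transcript at the choice of the first tube outside $A\cup W$, or after $k$ episodes if that comes first. A rollout in $A$ contributes no relative entropy, and a rollout in $W$ contributes at most $\Delta^2/(2\sigma^2)$. Let $n_W$ count the rollouts in $W$, and let $\kl$ be the binary relative entropy. The chain rule, data processing, and the limit $k\to\infty$ give
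\[
\frac{\Delta^2}{2\sigma^2}\,\mathbb E[n_W]\ge\kl\big(\PP(\mathcal E),\PP'(\mathcal E)\big)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac14\ln\frac1\delta.\qedhere
\]
\end{proof}

These costs add over gates with disjoint windows. It remains to construct many such gates.

\step{Step 2: Gates in one coordinate.} Let $F_1(r):=\min\{\kappa,1\}\max\{r_1-2\eps,0\}$ and $F_i:=0$ for $i\ge2$. Write $g(r_1):=r_1-F_1(r)\ge\min\{r_1,2\eps\}$. All tubes are valid, and calibrated tubes have $r_1\le\eps$. Put $z_0:=1$ and $z_{k+1}:=z_k-g(z_k)/(1+\kappa)$. Let $K$ be the last index with $z_K\ge2\eps$. For $0\le k<K$, the sets
\[
A=\{r_1\ge z_k\},\qquad W=\{z_{k+1}\le r_1<z_k\},\qquad B=\{r_1<z_{k+1}\}
\]
form a gate. Indeed, $F_1$ is nondecreasing in $r_1$, so on $B$ we have
\[
E_A(r)\ge z_k-g(z_k)+\kappa(z_k-r_1)=r_1+(1+\kappa)(z_{k+1}-r_1)>r_1.
\]
The windows are disjoint, and a calibrated tube lies in none of them. The expected number of episodes on $\Sigma_0(F)$ is therefore at least $(1-2\delta)(K+1)$.

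If $\kappa<1$, then $g$ agrees on $[2\eps,1]$ with the affine function $\tilde g(z):=(1-\kappa)z+2\kappa\eps$. Hence $\tilde g(z_{k+1})=\gamma\tilde g(z_k)$ for $k\le K$, and $\gamma^{K+1}\tilde g(1)<\tilde g(2\eps)=2\eps$. Using $\eps\le\frac14$ and concavity,
\[
(K+1)\ln\frac1\gamma>\ln\Big(\kappa+\frac{1-\kappa}{2\eps}\Big)\ge\ln\Big(1+\frac{1-\kappa}{4\eps}\Big)\ge\frac14\ln\Big(1+\frac{1-\kappa}\eps\Big).
\]
So $K+1\ge\cN_c(\eps)/5$, which proves the theorem for $\kappa<1$.

If $\kappa\ge1$, then $K=\lfloor(1+\kappa)(1-2\eps)/(2\eps)\rfloor\ge\kappa/(8\eps)$ and $g\le2\eps$. Apply Lemma~\ref{lem:gate} with $\Delta=5\eps$, once with $\sigma=0$ and once with $\sigma=\sigma_\star$. For small enough $c$, this proves both parts when $m=1$ or $\kappa-1<260\eps$. In the remaining case, we use the map \eqref{eq:maze}.

\step{Step 3: Valid tubes of the hard map.} Since $M\ge16$, the two terms of $b_k$ have disjoint supports. Thus $b_k$ is $1$-Lipschitz in $\xi$, takes values in $[-2,2]$, and satisfies
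\begin{equation}\label{eq:b}
\begin{aligned}
b_k>0&\iff\min_{i\le k}\xi_i>M-3,&\qquad b_k=2&\iff\min_{i\le k}\xi_i\ge M-1,\\
b_k<0&\iff\max_{i\le k}\xi_i<3,& b_k=-2&\iff\max_{i\le k}\xi_i\le1.
\end{aligned}
\end{equation}
Each $w_i$ is $2$-Lipschitz in $\xi$, and $\xi$ is $2M$-Lipschitz in $r$. So $F$ has Lipschitz constant at most $1+16M\eps<\kappa$.

A tube is valid exactly when, for each $i$, either $w_i\ge-\frac12$ or $r_i=1$. Let $r$ be valid. If $k\ge2$ and $r_k=1$, then $w_k=2-b_{k-1}\ge0$. Hence $w_k\ge-\frac12$ for all $k\ge2$.

Suppose that $r_1=1$, so that $b_1=2$. Whenever $b_{k-1}=2$, we have $\phi(\xi_k)\ge\frac32$, hence $\xi_k\ge M-1$ and $b_k=2$. So all $b_k$ equal $2$, which gives $w_k\le0$ for $k\ge2$ and $w_1\ge0$. Thus $w_1\ge-\frac12$ whether or not $r_1=1$. By the definition of $w_1$, every valid tube therefore satisfies
\begin{equation}\label{eq:valid}
\norm w\le\tfrac12,\qquad r_1-F_1(r)\le4\eps,\qquad\text{and}\qquad r_1=1\Rightarrow b_m=2.
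\end{equation}

\step{Step 4: Calibrated tubes have $b_m=-2$.} Let $r$ be $\eps$-calibrated. By the definition of $w_1$, some $i$ has $w_i\ge0$. Then $\eps\ge r_i-F_i(r)\ge\min\{r_i,2\eps\}$, so $r_i\le\eps$ and $\xi_i=0$. If $i=1$, then $b_1=-2$. If $i\ge2$, then $0\le w_i=-2-b_{i-1}$, so $b_{i-1}=-2$ and hence $b_i=-2$. Whenever $b_{k-1}=-2$, the bound $w_k\le\frac12$ gives $\phi(\xi_k)\le-\frac32$, hence $\xi_k\le1$ and $b_k=-2$. It follows that $b_m=-2$.

\step{Step 5: Cutting the corridor.} For each even $z\in[2,M-2]$, we have $\phi(\zeta)=\phi'(z)(\zeta-z)$ on $[z-1,z+1]$, and the slopes $\phi'(z)=\pm1$ alternate. Choose
\[
(z_2,\dots,z_m)\in\{6,8,\dots,M-4\}^{m-1}\quad\text{with}\quad\prod_{k=2}^m\phi'(z_k)=1,
\]
and an interval $[t-v,t)\subset[\frac58,\frac78]$ of length $v:=4\eps/(1+\kappa)$. Define signs $\psi_k(r)\in\{-1,0,1\}$ by
\[
\psi_1:=\begin{cases}1&\text{if }r_1\ge t,\\0&\text{if }t-v\le r_1<t,\\-1&\text{if }r_1<t-v,\end{cases}\qquad
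\psi_k:=\begin{cases}\sign(\xi_k-z_k)&\text{if }|\xi_k-z_k|>1,\\\phi'(z_k)\,\psi_{k-1}&\text{otherwise.}\end{cases}
\]
Let $A$, $W$, and $B$ be the valid tubes with $\psi_m=1$, $0$, and $-1$, respectively. We record two facts. First,
\begin{equation}\label{eq:signb}
b_k\ne0\ \Rightarrow\ \psi_k=\sign b_k.
\end{equation}
For $k\ge2$, this follows from \eqref{eq:b} and $6\le z_k\le M-4$. For $k=1$, it holds because $\xi_1>M-3$ implies $r_1>\frac78$, and $\xi_1<3$ implies $r_1<\frac58$. Second, for valid tubes and $k\ge2$,
\begin{equation}\label{eq:signz}
|\xi_k-z_k|>\tfrac12\ \Rightarrow\ \psi_k=\sign(\xi_k-z_k).
\end{equation}
Only the case $\frac12<|\xi_k-z_k|\le1$ needs proof. There $|\phi(\xi_k)|>\frac12\ge|w_k|$, so $b_{k-1}=\phi(\xi_k)-w_k$ is nonzero and has the sign of $\phi'(z_k)(\xi_k-z_k)$. By \eqref{eq:signb}, so does $\psi_{k-1}$, and \eqref{eq:signz} follows.

\step{Step 6: Each cut is a gate.} By Step 4 and \eqref{eq:signb}, calibrated tubes lie in $B$. By \eqref{eq:valid} and \eqref{eq:signb}, valid tubes with $r_1=1$, including $\one$, lie in $A$. It remains to show that $E_A(r)>r_1$ for $r\in B$. For $r'\in A$, \eqref{eq:valid} gives
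\begin{equation}\label{eq:margin}
F_1(r')+\kappa\norm{r-r'}-r_1\ge r'_1-r_1+\kappa\norm{r-r'}-4\eps.
\end{equation}
If $\norm{r-r'}>1/(4M)$, the right side is at least $(\kappa-1)/(4M)-4\eps>0$.

Otherwise, $\norm{\xi-\xi'}\le\frac12$. Suppose that $\psi_k(r)\ne\psi_k(r')$ for some $k\ge2$. If one of $\xi_k,\xi_k'$ were more than $1$ from $z_k$, the other would be more than $\frac12$ from $z_k$ on the same side, contradicting \eqref{eq:signz}. So $\psi_k=\phi'(z_k)\psi_{k-1}$ at both points, and $\psi_{k-1}(r)\ne\psi_{k-1}(r')$. Descending from $k=m$ and using $\prod_k\phi'(z_k)=1$, we find that $\psi_1=\psi_m$ at both points. Thus $r_1'\ge t$ and $r_1<t-v$, and the right side of \eqref{eq:margin} is at least $(1+\kappa)(t-r_1)-4\eps>0$.

Both positive lower bounds are independent of $r'$, which proves \eqref{eq:gate}.

\step{Step 7: Counting.} If $r\in W$, then applying \eqref{eq:signz} for $k=m,\dots,2$ shows that $|\xi_k-z_k|\le\frac12$ for all $k\ge2$ and that $r_1\in[t-v,t)$. Different vectors $z$, or disjoint intervals, therefore give disjoint windows.

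The set $\{6,8,\dots,M-4\}$ has $2\ell-4\ge\ell$ elements, half of them with each slope. So there are at least $\ell^{m-1}/2$ admissible vectors $z$. There are $\lfloor1/(4v)\rfloor\ge\kappa/(32\eps)$ disjoint intervals. We obtain at least
\[
\frac{\kappa}{64\eps}\Big(\frac{\kappa-1}{260\eps}\Big)^{m-1}
\]
gates with disjoint windows. By \eqref{eq:valid}, Lemma~\ref{lem:gate} applies to each with $\Delta=5\eps$. Taking $\sigma=0$ proves (P1), and taking $\sigma=\sigma_\star$ proves (P2).\qed

\subsection{Proof of Theorem~\ref{thm:nested}}\label{app:nested}

\step{Part (P1).} By the last paragraph of Step 6 in Appendix~\ref{app:upper}, it suffices to reach any given residual $\eps$ with nested certified tubes. Set $r^{j+1}:=q^j+\lambda_j\one$, where the margins satisfy
\[
\lambda_{j-1}-\lambda_j=\kappa D_{j-1},\qquad\lambda_j\ge\kappa D_j,\qquad D_j:=(2\kappa)^jD_0.
\]
Suppose that $-D_0\one\le r^1-r^0\le0$. We have
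\[
r^{j+1}-r^j=q^j-q^{j-1}-\kappa D_{j-1}\one\qquad\text{and}\qquad\norm{q^j-q^{j-1}}\le\kappa\norm{r^j-r^{j-1}}.
\]
Induction gives $-D_j\one\le r^{j+1}-r^j\le0$. The tubes are thus nested and certified by \eqref{eq:transfer}, and $\norm{r^{j+1}-q^{j+1}}\le2\lambda_j$.

For $\kappa<\frac12$, take $D_0=1$, $\lambda_j=\kappa D_j/(1-2\kappa)$, and $r^0=(1+\lambda_0)\one$. The residual then decays geometrically. For $\kappa=\frac12$, take $D_0=\eps$ and $\lambda_j=(K-j)\eps/2$ for $0\le j<K:=\lceil2/\eps\rceil$. Deploy $\one$ in the first episode and afterwards record it as $r^0:=q^0+\lambda_0\one$. This is consistent because $r^0\ge\one$ and $q^0=\hat q^0$. Then $r^1=r^0$, and $r^K$ has residual at most $\eps$.

\step{Part (P2).} Put $b:=1/(2k)\in[\frac23,1)$, so that $\eps\le(1-b)/3\le\frac19$. Let $p(t):=\min\{\frac12,kt\}$. Consider the noise-free systems whose quantile maps have the first two coordinates
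\[
F^{(0)}(r)=(\tfrac12,\tfrac12),\qquad F^{(1)}(r)=\big(1-p(r_2),\,p(r_2)\big),\qquad F^{(2)}(r)=\big(p(r_1),\,1-p(r_1)\big),
\]
and zeros elsewhere. These maps are $\kappa$-Lipschitz, and they coincide whenever $r_1,r_2\ge b$.

Calibrated tubes of $F^{(0)}$ have $r_1\le\frac12+\eps<b$. With probability at least $\frac34$, a correct procedure on $F^{(0)}$ therefore deploys a tube with $\min\{r_1,r_2\}<b$. The run up to the choice of the first such tube has the same law on all three systems. By symmetry, we may assume that this tube has $r_1<b$ with probability at least $\frac38$. On that event, a nested procedure keeps $r_1<b$ forever.

A calibrated tube of $F^{(1)}$, however, satisfies $(1-k)r_2\le r_2-p(r_2)\le\eps$. Hence $r_2\le4\eps$ and $r_1\ge1-kr_2\ge1-3\eps\ge b$. A nested procedure thus fails on $F^{(1)}$ with probability at least $\frac38>\delta$.\qed

\end{document}
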